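# A Short Proof for the Homogeneous Model of Mixed Complementarity Problems over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reprove the two theorems of Lin and Yoshise on the homogeneous model of a mixed complementarity problem over a symmetric cone. For a continuous monotone map whose homogenization is $z$-bounded and $z$-injective, all their conclusions follow from invariance of domain and two identities. Their hypothesis also admits a weaker reading, in which the homogenized map is only equilevel-monotone. Under that reading our proof gives all but three implications, and a polynomial example shows that those three are false.

## 1 Introduction

This article gives a short proof of Theorems 4.1 and 4.2 of Lin and Yoshise [7], who extended the homogeneous model of Andersen and Ye [1] to mixed complementarity problems (MCPs) over symmetric cones. Let the MCP be given by a continuous monotone map $\psi$, and let the homogenized map $F_{\rm H}$ be $z$-bounded and $z$-injective. The theorems then provide a path with four properties:

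- (a) It is bounded and starts at a known point.
- (b) Its accumulation points solve the homogeneous model asymptotically.
- (c) For a solvable MCP, each of them yields a solution.
- (d) For a strongly infeasible MCP, each of them yields a certificate of infeasibility.

The analysis announced in [7] (see also [8]) rests on Yoshise's theory of weighted trajectories [12], which builds on the work of Monteiro and Pang [10] on local homeomorphisms. For infeasibility, [1] uses convexity of the range of the residual map and a separating hyperplane, and [12] assumes Lipschitz continuity. We need none of these. The proof has three steps.

1. We substitute $y=tx^{-1}$. The path becomes the inverse image of a segment under one injective continuous map.
2. We observe that on the path the residual of the original problem is exactly $\kappa(t)$ times a fixed vector. Strong infeasibility therefore keeps $\kappa(t)$ away from zero.
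3. We derive one inequality from monotonicity. It gives both the limiting behavior of $\tau(t),\kappa(t)$ and the certificate.

Several ingredients are borrowed. Continuation by invariance of domain is used in [6, 10]. Comparing the path with a solution and dividing by $t$ is the maximal complementarity argument of [5, 1]. Identity (4) below expresses the monotonicity of the homogenization, known from [1, 12]; its affine case is written out in [11, Lemma 4.1]. Reading off the residual of the rescaled point is customary for linear self-dual embeddings such as [9]. Lower bounds on $\tau$ and $\kappa$ similar to ours appear in [3, Theorem 4.7], for a different, regularized path of quadratic cone programs.

The hypothesis in [7] can be read in two ways, and we treat both. Under the stronger reading we prove both theorems in full. Under the weaker one, each assertion is either proved in Section 4 or refuted in Section 5. Our comparison is with the statements printed in [7], not with the wording of [8].

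## 2 MCPs over symmetric cones

Let $(V,\circ)$ be a Euclidean Jordan algebra with identity $e$, cone of squares $K$, and an inner product satisfying $\langle x\circ y,w\rangle=\langle y,x\circ w\rangle$. Product spaces carry the sum of the inner products. Given a continuous map $\psi=(\psi_1,\psi_2):K\times\Re^m\to V\times\Re^m$, put
$$F(x,y,z):=(y-\psi_1(x,z),\ \psi_2(x,z)).$$
The MCP asks for
$$(x,y,z)\in K\times K\times\Re^m\quad\text{with}\quad F(x,y,z)=0,\quad x\circ y=0. \tag{1}$$
It is *strongly infeasible* if $0\notin{\rm cl}\,F(K\times K\times\Re^m)$. The map $\psi$ is *monotone* if $\langle u-u',\psi(u)-\psi(u')\rangle\ge0$ for all $u,u'\in K\times\Re^m$.

The following conditions from [7] concern a map $G(x,y,z)$ on its domain.

**Assumption 2.1**

**(i)** (*Equilevel monotonicity.*) $G(x,y,z)=G(x',y',z')$ implies $\langle x-x',y-y'\rangle\ge0$.

**(ii)** (*$z$-boundedness.*) If $(x,y)$ and $G(x,y,z)$ are bounded along a sequence, so is $z$.

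**(iii)** (*$z$-injectivity.*) $G(x,y,z)=G(x,y,z')$ implies $z=z'$.

We use these standard facts [4, Chapters II and III].

- Each $x\in V$ can be written as $\sum_i\lambda_ic_i$, with real $\lambda_i$ and nonzero orthogonal idempotents $c_i$ summing to $e$. It lies in $K$ (in ${\rm int}K$) exactly when all $\lambda_i\ge0$ (all $\lambda_i>0$).
- For $x\in{\rm int}K$, the linear map $y\mapsto x\circ y$ is positive definite, and $x^{-1}=\sum_i\lambda_i^{-1}c_i$ depends continuously on $x$.
- $K$ is self-dual and $e\in{\rm int}K$. Hence $\{x\in K:\langle e,x\rangle\le c\}$ is bounded for every $c$.

The only other result we quote is Brouwer's *invariance of domain* [2]: a continuous injection from an open subset of $\Re^N$ into $\Re^N$ has an open image and a continuous inverse.

**Lemma 2.2**

**(i)** *For $x,y\in K$ and $t>0$, we have $x\circ y=te$ if and only if $x\in{\rm int}K$ and $y=tx^{-1}$.*

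**(ii)** *For distinct $x,x'\in{\rm int}K$, we have $\langle x-x',x^{-1}-x'^{-1}\rangle<0$.*

*Proof.* Write $x=\sum_i\lambda_ic_i$.

(i) If $x\circ y=te$, then $\lambda_i\langle y,c_i\rangle=\langle x\circ y,c_i\rangle=t\langle e,c_i\rangle>0$, so every $\lambda_i>0$. Multiplication by $x$ is then injective, so $y=tx^{-1}$. The converse is clear.

(ii) Write $x'=\sum_j\mu_jd_j$ and $\omega_{ij}:=\langle c_i,d_j\rangle\ge0$. Since $\sum_j\omega_{ij}=\|c_i\|^2$ and $\sum_i\omega_{ij}=\|d_j\|^2$, expansion gives
$$\|x-x'\|^2=\sum_{i,j}\omega_{ij}(\lambda_i-\mu_j)^2,\qquad \langle x-x',x^{-1}-x'^{-1}\rangle=-\sum_{i,j}\omega_{ij}\frac{(\lambda_i-\mu_j)^2}{\lambda_i\mu_j}.$$
The first sum has a positive term, hence so does the second. ∎

## 3 The homogeneous model

The product algebra $V_{\rm H}:=V\times\Re$ has identity $e_{\rm H}:=(e,1)$ and symmetric cone $K_{\rm H}:=K\times\Re_+$, and Lemma 2.2 applies to it. Write $x_{\rm H}=(x,\tau)$, $y_{\rm H}=(y,\kappa)$ and $a=(x_{\rm H},y_{\rm H},z)$. On $D:=(K\times\Re_{++})\times K_{\rm H}\times\Re^m$ define
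$$F_{\rm H}(a):=\begin{pmatrix}y-\tau\psi_1(u)\\ \kappa+\tau\langle u,\psi(u)\rangle\\ \tau\psi_2(u)\end{pmatrix}\in V_{\rm H}\times\Re^m,\qquad u:=(x/\tau,z/\tau). \tag{2}$$
This map is continuous and positively homogeneous of degree one. Its first and third blocks together equal $\tau F(x/\tau,y/\tau,z/\tau)$.

The homogeneous model (HMCP) is the system $F_{\rm H}(a)=0$, $x_{\rm H}\circ y_{\rm H}=0$. It is *asymptotically feasible* if $F_{\rm H}(a^k)\to0$ for some bounded sequence $a^k\in{\rm int}K_{\rm H}\times{\rm int}K_{\rm H}\times\Re^m$. A limit $a^*=(x^*,\tau^*,y^*,\kappa^*,z^*)$ of such a sequence with $x^*_{\rm H}\circ y^*_{\rm H}=0$ is an *asymptotic solution*.

For $r=(r_1,r_2)\in V_{\rm H}\times\Re^m$ we use the bilinear pairing
$$[a,r]:=\langle x_{\rm H},r_1\rangle-z^Tr_2 .$$

**Lemma 3.1** *For $a,a'\in D$, with $u,u'$ as in (2),*
$$[a,F_{\rm H}(a)]=\langle x_{\rm H},y_{\rm H}\rangle, \tag{3}$$
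$$[a,F_{\rm H}(a')]+[a',F_{\rm H}(a)]-\langle x_{\rm H},y'_{\rm H}\rangle-\langle x'_{\rm H},y_{\rm H}\rangle=\tau\tau'\langle u-u',\psi(u)-\psi(u')\rangle. \tag{4}$$
*If $F_{\rm H}(a)=F_{\rm H}(a')$, the left side of (4) equals $\langle x_{\rm H}-x'_{\rm H},y_{\rm H}-y'_{\rm H}\rangle$. In particular, $F_{\rm H}$ is equilevel-monotone when $\psi$ is monotone.*

*Proof.* Substituting $(x,z)=\tau u$ gives
$$[a,F_{\rm H}(a')]=\langle x_{\rm H},y'_{\rm H}\rangle+\tau\tau'\langle u'-u,\psi(u')\rangle .$$
Take $a'=a$ to get (3). Add the same formula with $a$ and $a'$ exchanged to get (4). The remaining claims follow from (3) and (4). ∎

## 4 Main results

In [7], Assumption 2.1 is imposed on the homogenization of $\psi$, although that map has no argument $y$. The weaker reading is that $F_{\rm H}$ satisfies Assumption 2.1. The stronger reading also requires the homogenization of $\psi$ to be monotone, and hence $\psi$ itself (take $\tau=1$). Monotone $\psi$ is the case for which [7, Proposition 4.3] verifies the assumption. We adopt the weaker reading and state where monotonicity is needed.

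Put $a^0:=(e_{\rm H},e_{\rm H},0)$, $r^0:=F_{\rm H}(a^0)$, $\nu:=\langle e_{\rm H},e_{\rm H}\rangle$, and
$$P_t:=\{a\in D:\ x_{\rm H}\circ y_{\rm H}=te_{\rm H},\ F_{\rm H}(a)=tr^0\},\qquad P:=\bigcup_{0<t\le1}P_t .$$
Accumulation points of $P$ are always taken as $t\downarrow0$.

**Theorem 4.1** *Let $\psi$ be continuous and let $F_{\rm H}$ satisfy Assumption 2.1.*

**(i)** *The HMCP is asymptotically feasible and has an asymptotic solution.*

**(ii)** *The MCP is solvable if and only if some asymptotic solution has $\tau^*>0$. For any such asymptotic solution, $(x^*,y^*,z^*)/\tau^*$ solves the MCP.*

**(iii)** *If the MCP is strongly infeasible, some asymptotic solution has $\kappa^*>0$. If $\psi$ is monotone, the converse holds, and any such asymptotic solution gives the certificate*
$$\langle(x^*,-z^*),F(x,y,z)\rangle\ge\kappa^*>0\quad\text{for all }(x,y,z)\in K\times K\times\Re^m. \tag{5}$$

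**Theorem 4.2** *Let $\psi$ be continuous and let $F_{\rm H}$ satisfy Assumption 2.1.*

**(i)** *For $0<t\le1$, the set $P_t$ consists of one point $a(t)$. The path $t\mapsto a(t)$ is continuous and bounded, lies in ${\rm int}K_{\rm H}\times{\rm int}K_{\rm H}\times\Re^m$, and has $a(1)=a^0$. Its accumulation points are asymptotic solutions.*

**(ii)** *Let $\psi$ be monotone. If some asymptotic solution has $\tau^*>0$ (respectively $\kappa^*>0$), then every accumulation point has $\tau(0)>0$ (respectively $\kappa(0)>0$).*

For monotone $\psi$, any one accumulation point therefore classifies the MCP:

| | $\kappa(0)=0$ | $\kappa(0)>0$ |
|---|---|---|
| $\tau(0)=0$ | neither solvable nor strongly infeasible | strongly infeasible |
| $\tau(0)>0$ | solvable | impossible |

### Proof of Theorem 4.2 (i)

*Uniqueness and continuity.* On the open set $O:={\rm int}K_{\rm H}\times\Re^m\times\Re_{++}$ define the continuous map
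$$\Phi(x_{\rm H},z,t):=\bigl(F_{\rm H}(x_{\rm H},tx_{\rm H}^{-1},z)-tr^0,\ t\bigr)\in V_{\rm H}\times\Re^m\times\Re .$$
By Lemma 2.2 (i), $P_t$ consists of the points $(x_{\rm H},tx_{\rm H}^{-1},z)$ with $\Phi(x_{\rm H},z,t)=(0,t)$. These points are interior.

Suppose $\Phi(x_{\rm H},z,t)=\Phi(x'_{\rm H},z',t')$. Then $t=t'$, and equilevel monotonicity gives
$$t\,\langle x_{\rm H}-x'_{\rm H},\ x_{\rm H}^{-1}-(x'_{\rm H})^{-1}\rangle\ge0 .$$
Lemma 2.2 (ii) forces $x_{\rm H}=x'_{\rm H}$, and $z$-injectivity gives $z=z'$. So $\Phi$ is injective. By invariance of domain, $\Phi(O)$ is open and $\Phi^{-1}$ is continuous. Hence $T:=\{t\in(0,1]:P_t\ne\emptyset\}$ is open in $(0,1]$, and for $t\in T$ the set $P_t$ is a single point $a(t)$ depending continuously on $t$.

*Boundedness.* By homogeneity, $F_{\rm H}(ta^0)=tr^0=F_{\rm H}(a(t))$. Equilevel monotonicity gives, at $a(t)$,
$$0\le\langle x_{\rm H}-te_{\rm H},y_{\rm H}-te_{\rm H}\rangle=t\nu-t\langle e_{\rm H},x_{\rm H}+y_{\rm H}\rangle+t^2\nu .$$
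Thus $\langle e_{\rm H},x_{\rm H}+y_{\rm H}\rangle\le2\nu$, so $x_{\rm H}$ and $y_{\rm H}$ are bounded on $P$. By $z$-boundedness, so is $z$.

*Existence.* Let $t_k\in T$ tend to $t\in(0,1]$. A subsequence of $a(t_k)$ converges to some $a\in K_{\rm H}\times K_{\rm H}\times\Re^m$ with $x_{\rm H}\circ y_{\rm H}=te_{\rm H}$. Lemma 2.2 (i) puts $a$ in $D$, and continuity of $F_{\rm H}$ gives $a\in P_t$. So $T$ is also closed in $(0,1]$. Since $a^0\in P_1$, we get $T=(0,1]$.

As $t\downarrow0$, both $tr^0$ and $te_{\rm H}$ tend to zero. Hence every accumulation point is an asymptotic solution. ∎

### Proof of Theorem 4.2 (ii)

Let $a^*=\lim a^k$ be an asymptotic solution, with $F_{\rm H}(a^k)\to0$. The right side of (4) is nonnegative. Put $a'=a^k$, pass to the limit, and drop the nonnegative terms $\langle x,y^*\rangle$ and $\langle x^*,y\rangle$. This gives
$$\tau^*\kappa+\kappa^*\tau\le[a^*,F_{\rm H}(a)]\qquad\text{for all }a\in D. \tag{6}$$
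Take $a=a(t)$ and divide by $t=\tau(t)\kappa(t)$:
$$\frac{\tau^*}{\tau(t)}+\frac{\kappa^*}{\kappa(t)}\le[a^*,r^0].$$
The right side does not depend on $t$. So $\tau(t)$ is bounded away from zero if $\tau^*>0$, and $\kappa(t)$ is bounded away from zero if $\kappa^*>0$. ∎

### Proof of Theorem 4.1

(i) The bounded path has an accumulation point, which is an asymptotic solution.

(ii) Let $(x,y,z)$ solve (1) and put $a:=(x,1,y,0,z)$. Then $x_{\rm H}\circ y_{\rm H}=0$. Also $F_{\rm H}(a)=0$, because its middle block is $\langle x,y\rangle=0$. As the limit of the interior points $a+a^0/k$, the point $a$ is an asymptotic solution with $\tau=1$.

Conversely, an asymptotic solution with $\tau^*>0$ lies in $D$, so $F_{\rm H}(a^*)=0$ by continuity. The first and third blocks give $F((x^*,y^*,z^*)/\tau^*)=0$, and $x^*\circ y^*=0$ by definition.

(iii) Divide the first and third blocks of $F_{\rm H}(a(t))=tr^0$ by $\tau(t)$. Since $t/\tau(t)=\kappa(t)$,
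$$F\Bigl(\frac{x(t)}{\tau(t)},\frac{y(t)}{\tau(t)},\frac{z(t)}{\tau(t)}\Bigr)=\kappa(t)\,F(e,e,0). \tag{7}$$
If the MCP is strongly infeasible, the left side is bounded away from zero, hence so is $\kappa(t)$. Every accumulation point is then an asymptotic solution with $\kappa(0)>0$.

Conversely, let $\psi$ be monotone and let $\kappa^*>0$. Then $\tau^*=0$, and (6) at $a=(x,1,y,0,z)$ is exactly (5). By (5), $F$ is bounded away from zero on $K\times K\times\Re^m$. ∎

## 5 On the assumption

This section is not needed for the proofs above. We first show that monotonicity cannot be omitted where it was used.

**Proposition 5.1** *Let $K=\Re^2_+$, $m=2$ and $\alpha\in\{0,1\}$. Define*
$$\psi_1(x,z):=B(x_1)z,\qquad \psi_2(x,z):=g(x)\binom{1}{x_1},$$
$$B(s):=\begin{pmatrix}s&-1\\-1&-s\end{pmatrix},\qquad g(x):=x_2+(x_1-\alpha)^2 .$$
*Then $F_{\rm H}$ satisfies Assumption 2.1. The converse in Theorem 4.1 (iii) fails for both values of $\alpha$. In Theorem 4.2 (ii), the conclusion for $\tau$ fails when $\alpha=0$, and the conclusion for $\kappa$ fails when $\alpha=1$.*

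*Proof.* For $a\in D$ write $u=(p,w)$ and $v:=B(p_1)z$. Then
$$F_{\rm H}(a)=\bigl(\,y-v,\quad \kappa+p_1v_1-(p_1-\alpha)^2v_2,\quad \tau g(p)(1,p_1)\,\bigr). \tag{8}$$

*The assumption holds.* Since $\|B(s)z\|^2=(1+s^2)\|z\|^2$, the first block makes $F_{\rm H}$ both $z$-bounded and $z$-injective. Suppose $F_{\rm H}(a)=F_{\rm H}(a')$. By the third block, either $g(p)$ and $g(p')$ are both positive and $p_1=p_1'$, or both vanish and $p=p'=(\alpha,0)$. In either case $p_1=p'_1=:s$. With $\delta:=(w_1-w_1')+s(w_2-w_2')$,
$$\langle u-u',\psi(u)-\psi(u')\rangle=-(p_2-p_2')\delta+(p_2-p_2')\delta=0 .$$
By Lemma 3.1, $F_{\rm H}$ is equilevel-monotone.

*Asymptotic solutions.* The point $x=(\alpha,0)$, $y=z=0$ solves the MCP. So the MCP is not strongly infeasible, and some asymptotic solution has $\tau^*>0$. Now take
$$\tau=\varepsilon,\quad x=\varepsilon(\alpha+1,1),\quad y=(\varepsilon,1),\quad \kappa=1,\quad z=B(\alpha+1)^{-1}\binom01 .$$
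By (8), $F_{\rm H}(a)\to0$ as $\varepsilon\downarrow0$. The limit has $x^*_{\rm H}=0$, so it is an asymptotic solution with $\kappa^*=1$. This refutes the converse in Theorem 4.1 (iii).

*The path.* Here $r^0=(e,\,1,\,(2-\alpha)(1,1))$. On $P_t$, the third block gives $p_1=1$ and $\tau(p_2+1-\alpha)=(2-\alpha)t$.

If $\alpha=0$, then $\tau(t)\le2t$, so $\tau(0)=0$.

If $\alpha=1$, then $x_1=\tau$ gives $y_1=t/\tau=\kappa$. The first block gives $v_1=\kappa-t$, and the middle block becomes $2\kappa-t=t$. Thus $\kappa(t)=t$ and $\kappa(0)=0$. ∎

In [7, Proposition 4.3], $z$-boundedness of $F_{\rm H}$ is verified only for affine $\psi$. For monotone $\psi$, our proof can do without it.

**Proposition 5.2** *Let $\psi$ be continuous and monotone, and suppose that $\psi(x,z)=\psi(x,z')$ implies $z=z'$. Then all conclusions of Theorems 4.1 and 4.2 hold.*

*Proof.* The map $F_{\rm H}$ is equilevel-monotone by Lemma 3.1, and $z$-injective by its first and third blocks. We used $z$-boundedness only to bound $z$ on $P$, after showing that $\Phi(O)$ is open. It remains to obtain this bound directly.

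Let $f_1,\dots,f_m$ be the unit vectors of $\Re^m$. Since $(0,1)\in\Phi(O)$, there are $\varepsilon>0$ and points $b_j^\pm\in D$ with $F_{\rm H}(b_j^\pm)=r^0\pm\varepsilon(0,f_j)$. For $a\in P_t$, identity (3) gives $[a,r^0]=\nu$. Then (4) and self-duality give
$$0\le[a,F_{\rm H}(b_j^\pm)]+[b_j^\pm,F_{\rm H}(a)]=\nu\mp\varepsilon z_j+t\,[b_j^\pm,r^0].$$
Hence every coordinate $z_j$ is bounded on $P$. ∎
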